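# The Sample Complexity of Generalized Hierarchical Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized Hierarchical Kernel Learning (gHKL) replaces the $\ell_1/\ell_2$ regularizer of Hierarchical Kernel Learning (HKL) by an $\ell_1/\ell_\rho$ regularizer, in order to weaken its bias against deep nodes. We ask whether this reduces the number of examples needed. On the lattice of subsets of $p$ variables, with the best possible node weights, we show that competing with unit-norm predictors of hull size $W\le p$ takes $W^{\gamma}\ln p$ examples, up to powers of $\ln W$. The exponent $\gamma$ is explicit, and the bounds are uniform in $\rho\in[1,2]$. For large $p$ the exponent is $1$ at $\rho=1$ and $2$ at $\rho=2$, but it exceeds $2$ at every fixed $\rho$ in between. The generalization lowers the exponent of HKL exactly when $p^{1-1/\rho}<2+\sqrt3$. The main technical contributions are a lower bound valid for arbitrary node weights and a sharp norm inequality on hulls, proved by an entropy argument. For rule ensembles with geometric weights we obtain a similar law, with threshold $2+\sqrt2$.

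**Keywords:** multiple kernel learning, mixed-norm regularization, sample complexity, rule ensemble learning, Kruskal–Katona theorem

## 1. Introduction

Hierarchical Kernel Learning (Bach, 2008, 2009) selects kernels placed on a directed acyclic graph by penalizing, at each node, the $\ell_2$-norm of the coefficients of its descendants. A deep node is charged by all its ancestors and is therefore hard to select. Jawanpuria, Nath and Ramakrishnan (2015) proposed to soften this bias by using an $\ell_\rho$-norm with $\rho\in(1,2]$. They showed that the resulting formulation, gHKL, keeps the computational guarantee of HKL.

This paper studies the statistical effect of $\rho$. At $\rho=1$ the regularizer becomes a weighted Lasso penalty, so one might expect gHKL to perform between the Lasso and HKL. A fair comparison has to let each $\rho$ use its own best node weights, of which there are exponentially many.

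We carry out this comparison on the subset lattice and find that the expectation is false. For predictors whose hull has $W$ nodes, the Lasso needs about $W\ln p$ examples and HKL needs about $W^2\ln p$. Every fixed $\rho\in(1,2)$ is polynomially worse than both, and the exponent *rises* to $\log_25\approx2.32$ as $\rho$ decreases. It falls back to $1$ only in a window where $\rho-1$ has order $1/\ln p$. One formula covers all these regimes. It also identifies nearly optimal weights: they are geometric, with base close to $1-p^{-(1-1/\rho)}$.

Two results lead to this formula. The first is a sharp bound on the ratio of the gHKL regularizer to the Euclidean norm in terms of the hull size. The second shows that, whatever the weights, a sample that is too small can be fitted more cheaply by irrelevant nodes than by any predictor substantially correlated with the target. We then apply the same ideas to Rule Ensemble Learning (REL), the application for which gHKL was designed.

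Section 2 recalls gHKL and discusses earlier work. Section 3 presents the sample complexity bounds, Section 4 treats rule ensembles, and Section 5 summarizes. The longer proofs are collected in Appendix A.

## 2. Related Works

We first fix the formulation, and then describe the results and techniques closest to ours.

### 2.1 Generalized Hierarchical Kernel Learning

Let $\mathcal V$ be the lattice of subsets of $\{1,\dots,p\}$, and let $D(v)=\{w:w\supseteq v\}$. The *hull* of a family of nodes consists of all subsets of its members. Each node $v$ carries a kernel $k_v$ with feature map $\phi_v$. A predictor has the form $F(\mathbf x)=\sum_v\langle f_v,\phi_v(\mathbf x)\rangle-b$. We write $hull(f)$ for the hull of $\{v:f_v\ne0\}$, and $\|f\|_2^2=\sum_v\|f_v\|^2$.

For weights $d_v\ge0$, put

$$\Omega_d(f)=\sum_{v\in\mathcal V}d_v\|f_{D(v)}\|_\rho,\qquad \|f_{D(v)}\|_\rho=\Big(\sum_{w\supseteq v}\|f_w\|^\rho\Big)^{1/\rho}.$$

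We assume $d_\emptyset>0$, which makes $\Omega_d$ a norm. For geometric weights $d_v=a^{|v|}$ we write $\Omega_a$, with $0^0=1$. Given examples $(\mathbf x_i,y_i)$ with $y_i\in\{-1,1\}$, gHKL with the hinge loss solves

$$\min_{f,b}\ \frac12\Omega_d(f)^2+C\sum_{i=1}^m\max\{0,1-y_iF(\mathbf x_i)\}.\tag{1}$$

We denote a solution by $(\hat f,\hat b)$ and its predictor by $\hat F$. If several biases are optimal for $\hat f$, we take one of least absolute value. HKL is the case $\rho=2$, and we also allow $\rho=1$. The *sub-product kernels* are given by $\phi_v(\mathbf x)=\prod_{j\in v}x_j$; we consider them on $\{-1,1\}^p$.

### 2.2 Statistical Results on Hierarchical Norms

Penalties on descendant groups go back to Zhao et al. (2009). For $\rho=2$, Bach (2009) gives conditions for consistent selection of the hull, allowing $p$ to be exponential in $m$. Maurer and Pontil (2012) give generalization upper bounds for a broad family of structured norms. She et al. (2018) obtain nearly minimax rates for hierarchical models with pairwise interactions, where the depth is bounded.

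Excessive shrinkage of deep nodes was observed by Jenatton et al. (2011). Yan and Bien (2017) quantify it for $\rho=2$ on a path with unit weights. They remark that weights varying *within* a group appear necessary to correct it. Our lower bound shows that, on the subset lattice and for fixed $\rho>1$, no assignment of one weight per group avoids a polynomial loss.

It is known that $\ell_\rho$ penalties on $N$ features behave like $\ell_1$ when $\rho-1$ has order $1/\ln N$ (Koltchinskii, 2009). Here $N=2^p$, yet the transition occurs at $1/\ln p$. We know of no earlier matching bounds for gHKL.

### 2.3 Techniques

The quantity bounded in Theorem 3 is the subspace compatibility constant of Negahban et al. (2012), maximized over hulls. Its proof uses the mixing argument of Chao and Yu (2024) for the entropic Kruskal–Katona theorem. We apply that argument to a chain whose first set need not be a uniform subset of its last.

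The hard target is a weighted Rudin–Shapiro polynomial, as in Schechtman (2020). The ability of many random features to fit arbitrary labels at small cost is familiar from random polytopes (Litvak et al., 2005) and minimum-norm interpolation (Chatterji and Long, 2022). Proposition 4 uses standard Rademacher arguments.

## 3. Sample Complexity of gHKL

Throughout, we use the notation

$$\beta=1-1/\rho\in[0,\tfrac12],\qquad q=1/\beta\in[2,\infty],\qquad \tau=p^{-\beta}.$$

The letters $c,c',c_1,c_2$ denote positive absolute constants. "Large" means larger than an absolute constant.

### 3.1 Main Result

Let $R(F)=\mathbb E\max\{0,1-yF(\mathbf x)\}$. The *sample complexity* of (1) relative to a class $\mathcal C$ is the least $m$ for which some $C>0$ ensures, under every distribution of i.i.d. examples, that

$$\mathbb E\,R(\hat F)\le\inf_{F\in\mathcal C}R(F)+\tfrac14 .$$

Let $\mathcal C_W$ consist of the predictors with $|hull(f)|\le W$, $\|f\|_2\le1$ and $b=0$. Let $m^*(\rho)$ be the sample complexity relative to $\mathcal C_W$ for the sub-product kernels, *minimized over all weights $d$*. The weights may thus depend on $\rho$, $p$ and $W$.

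For $a\ge0$ define

$$\kappa_\rho(a)=\max\big\{\xi^2+(\eta+a)^2:\ \xi,\eta\ge0,\ \|(\xi,\eta)\|_q\le1\big\}.\tag{2}$$

For example, $\kappa_2(a)=(1+a)^2$ and $\kappa_1(a)=1+(1+a)^2$.

**Theorem 1** *Let $W$ be large, $p\ge W$ and $\rho\in[1,2]$. Put $\gamma=\log_2\kappa_\rho(1-\tau)$. Then*

$$c_1\,\frac{W^\gamma\ln p}{(\ln W)^{10}}\ \le\ m^*(\rho)\ \le\ c_2\,W^\gamma\,\ln W\,\ln p .$$

*The upper bound is achieved by $d_v=a^{|v|}$ with $a=1-\tau+1/\lfloor\log_2W\rfloor$. It holds for arbitrary kernels with $k_v(\mathbf x,\mathbf x)\le1$.*

The two bounds are derived in Sections 3.3 and 3.4. We first record their consequences for the choice of $\rho$.

**Corollary 2** *Let $W\to\infty$ with $p\ge W$.*

*(i) For fixed $\rho\in(1,2]$, we have $m^*(\rho)=W^{\log_2\kappa_\rho(1)+o(1)}\ln p$. The exponent is strictly decreasing in $\rho$, equals $2$ at $\rho=2$, and tends to $\log_25$ as $\rho\downarrow1$.*

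*(ii) If $\rho$ varies so that $p^{1-1/\rho}\to t\in[1,\infty)$, then $m^*(\rho)=W^{\log_2(1+(2-1/t)^2)+o(1)}\ln p$. The exponent is below $2$ if and only if $t<2+\sqrt3$.*

*(iii) If $p^{1-1/\rho}\ge2+\sqrt3$ throughout, then $m^*(\rho)\ge W^{2-o(1)}\ln p$.*

**Proof** The feasible set of (2) lies in $[0,1]^2$ and contains $(2^{-\beta},2^{-\beta})$. Hence $\kappa_\rho(a)\to1+(1+a)^2$ as $\rho\downarrow1$, uniformly for $a\in[0,1]$. This gives (ii) and the limit in (i).

In (i) we have $\tau\to0$, so only monotonicity remains. Let $a=1$ and $q>2$. Points on the axes give at most $4$, whereas $(\xi,(1-\xi^q)^{1/q})$ gives $4+\xi^2-O(\xi^q)$. A maximizer therefore has two positive coordinates, and it can be scaled up when $q$ increases.

For (iii), pass to a subsequence on which $\beta$ converges. If $\beta\to0$, then $\kappa_\rho(1-\tau)=1+(2-\tau)^2+o(1)\ge4-o(1)$. Otherwise $\tau\to0$ and $\kappa_\rho(1-\tau)\ge(2-\tau)^2\to4$. ∎

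| $\rho$ | $1$ | $\downarrow1$ | $1.1$ | $1.5$ | $2$ |
|---|---|---|---|---|---|
| Exponent of $W$ | $1$ | $2.32$ | $2.23$ | $2.03$ | $2$ |

Table 1: Limiting exponents for fixed $\rho$ and optimal weights.

The role of $\tau$ can be seen as follows. Spreading a coefficient evenly over $p$ children multiplies the charge of their parent by $\tau$. Noise can be spread in this way, so it pays about $(a+\tau)^{|w|}$ at depth $|w|$, and preventing overfitting requires $a+\tau\ge1$. A signal on few variables receives no such discount. Lowering $\rho$ raises the cost of the signal, and it permits appreciably smaller weights only once $\tau$ is of constant order.

### 3.2 A Sharp Inequality for the Regularizer

The following theorem bounds the cost of the signal.

**Theorem 3** *Let $\rho\in[1,2]$ and $a\ge0$. If $|hull(f)|\le W$, then*

$$\Omega_a(f)^2\le W^{\max\{1,\ \log_2\kappa_\rho(a)\}}\,\|f\|_2^2 .$$

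*If $\kappa_\rho(a)\ge2$ and $W=2^r$ with $r\le p$, equality holds for some $f\neq0$.*

See Appendix A.2 for the proof. When the hull is a cube, a short induction suffices. The difficulty is to show that no other hull of the same size is worse. We express the regularizer through the entropies of a random chain, and compare the chain with the uniform one in a cube whose dimension depends on $f$.

### 3.3 Upper Bound

**Proposition 4** *Suppose that $k_v(\mathbf x,\mathbf x)\le1$ for all $v$ and $\mathbf x$. Let $p\ge2$, $r\ge1$, $B\ge1$ and $a\ge1-\tau+1/r$. There is a value of $C$, depending only on $B,m,r,p$, such that (1) with regularizer $\Omega_a$ satisfies, under every distribution,*

$$\mathbb E\,R(\hat F)\le\inf\{R(F):\Omega_a(f)\le B,\ b=0\}+cB\sqrt{r\ln p/m}.$$

The proof is in Appendix A.3. Take $r=\lfloor\log_2W\rfloor$ and $a=1-\tau+1/r$. By Theorem 3 and the estimates (4) and (5) of Appendix A.1, every member of $\mathcal C_W$ satisfies

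$$\Omega_a(f)^2\le W^\gamma(1+1/r)^{2\log_2W}\le e^4W^\gamma .$$

Proposition 4 with $B^2=e^4W^\gamma$ gives the upper bound of Theorem 1.

### 3.4 Lower Bound for Arbitrary Weights

**Theorem 5** *Let $W,p,\rho,\gamma$ be as in Theorem 1, use the sub-product kernels, and let $d$ be any weights. There is a distribution, with $\mathbf x$ uniform on $\{-1,1\}^p$, under which some member of $\mathcal C_W$ has risk $1/2$ and the following holds. If $m\le c_1W^\gamma\ln p/(\ln W)^{10}$, then with probability at least $0.9$ every solution of (1), for every $C>0$, has risk at least $0.9$.*

The proof is in Appendix A.5. Since $0.81>3/4$, this completes Theorem 1. The failure is simultaneous in $C$, so selecting $C$ by cross-validation does not help. The proof also covers any predictor obtained from a solution by thresholding its coefficients.

## 4. Rule Ensemble Learning

Conjunctions are not orthogonal, and a function has many representations as a rule ensemble. The lower bound for REL therefore needs a separate argument.

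### 4.1 Notations and Setup

Take $n$ Boolean attributes and the $p=2n$ basic propositions $(x_l=0)$ and $(x_l=1)$. A node $v$ is a set of propositions, and $\phi_v\in\{0,1\}$ is their conjunction. Jawanpuria et al. (2015) use the weights $d_v=a^{|v|}$, with $a=2$ in their experiments. We allow any $a>0$.

Let $m_{\rm REL}(\rho,a)$ be the sample complexity of (1) relative to the $\pm1$-valued functions that depend on at most $r$ attributes. Each such function is an ensemble of $2^r$ rules of length $r$. Put

$$\Lambda(a)=2^{1/\rho}+2a .$$

### 4.2 Sample Complexity of REL with gHKL

**Theorem 6** *Let $\rho\in(1,2]$, let $r$ be large, and let $p\ge2^{26r}$.*

*(i) If $a\ge1-\tau+1/r$, then $m_{\rm REL}(\rho,a)\le c\,r\,\Lambda(a)^{2r}\ln p$.*

*(ii) For every $a>0$, we have $m_{\rm REL}(\rho,a)\ge r^{-c}\Lambda(\bar a)^{2r}\ln p$, where $\bar a$ is the point of $[1-\tau,2]$ nearest to $a$.*

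The proof is in Appendix A.6; the lower bound uses noise-free labels. For $a=2$, the sample complexity is $(2^{1/\rho}+4)^{2r}\ln p$ up to powers of $r$. Its growth factor per relevant attribute is about $29.3$, $31.2$ and $34.5$ for $\rho=2$, $1.5$ and $1.1$ respectively.

With the best $a$, the sample complexity is $(2^{1/\rho}+2-2\tau)^{2r}\ln p$, again up to powers of $r$. The base tends to $2+\sqrt2$ for HKL, and to $4-2/t$ when $p^{1-1/\rho}\to t$. Hence gHKL improves the base exactly when $t<2+\sqrt2$, and the improvement requires $a<1$.

## 5. Summary

We determined the sample complexity of optimally weighted gHKL on the subset lattice, uniformly in $\rho$ and up to logarithmic factors in the hull size. A fixed $\rho\in(1,2)$ is polynomially worse than either endpoint. The generalization pays off when $\rho-1$ has order $1/\ln p$ and the weights decrease with depth, and we located the threshold exactly.

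The bounds are asymptotic, worst-case statements about the hinge risk. They do not address the classification error or the running time, and they do not conflict with the compact ensembles observed on small benchmarks. For conjunction kernels, the lower bound is proved for geometric weights only.

## Appendix A.

### A.1 Elementary Estimates

By duality of norms,

$$\sqrt{\kappa_\rho(a)}=\max\big\{\|(\alpha_0,\alpha_1)\|_\rho+a\alpha_1:\ \alpha_0,\alpha_1\ge0,\ \alpha_0^2+\alpha_1^2=1\big\}.\tag{3}$$

The right side is at least $1$, and it is nondecreasing and $1$-Lipschitz in $a$. Therefore

$$\kappa_\rho(a+\varepsilon)\le(1+\varepsilon)^2\kappa_\rho(a)\qquad(\varepsilon\ge0).\tag{4}$$

Next,

$$2\le\kappa_\rho(1-\tau)\le5\qquad(p\ge8).\tag{5}$$

The upper bound is immediate from (2). For the lower bound, let $s=2^{-\beta}\in[2^{-1/2},1]$, so that $\tau\le s^3$. Taking $\alpha_0=\alpha_1$ in (3) gives

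$$\sqrt{2\kappa_\rho(1-\tau)}\ge2s+1-s^3=2+(1-s)(s^2+s-1)\ge2 .$$

Finally, for $1\le L<p$,

$$(L/p)^\beta-\tau\le\beta e^{-\beta\ln(p/L)}\ln L\le\frac{\ln L}{e\ln(p/L)}.\tag{6}$$

### A.2 Proof of Theorem 3

Replacing $f_w$ by $\|f_w\|$, we may assume that the coefficients are nonnegative scalars. Write $\kappa=\kappa_\rho(a)$ and $\bar\kappa=\max\{2,\kappa\}$. The quantities $\Omega_a(f)$, $\|f\|_2$ and $|hull(f)|$ are all multiplicative under tensor products on disjoint sets of variables. In particular, the $r$-th tensor power of a maximizer in (3) gives the equality case.

**Step 1: cubes.** We claim that if $f$ is supported on the subsets of an $r$-element set, then

$$\Omega_a(f)\le\kappa^{r/2}\|f\|_2.\tag{7}$$

This is clear for $r=0$. For $w\subseteq\{1,\dots,r-1\}$, put $f^0_w=f_w$, $f^1_w=f_{w\cup\{r\}}$ and $g_w=\|(f^0_w,f^1_w)\|_\rho$. Then $\Omega_a(f)=\Omega_a(g)+a\Omega_a(f^1)$. The triangle inequality in $\ell_{2/\rho}$ gives $\|g\|_2\le\|(\|f^0\|_2,\|f^1\|_2)\|_\rho$. Induction and (3) now yield (7).

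**Step 2: a random chain.** Suppose that $f\ne0$ is supported on sets of size $j$ and $|hull(f)|\le W$. Fix $i\le j$, and put $N_v=\|f_{D(v)}\|_\rho$ and $A=\sum_{|v|=i}N_v$. Draw a chain $Z_i\subset\dots\subset Z_j$, with $|Z_t|=t$ and $f_{Z_j}>0$, according to

$$\Pr(z_i,\dots,z_j)=\frac{N_{z_i}^{1-\rho}f_{z_j}^{\rho}}{A\,(j-i)!}.$$

Thus $\Pr(Z_i=v)=N_v/A$ and $\Pr(Z_j=w\mid Z_i=v)=f_w^\rho/N_v^\rho$. Given the endpoints, the elements of $Z_j\setminus Z_i$ are added in uniformly random order. The law factorizes over consecutive pairs, so the chain is Markov.

Let $H$ denote entropy in nats. Direct computation and Gibbs' inequality give

$$\ln A=H(Z_i)+\tfrac1\rho H(Z_j\mid Z_i)+\mathbb E\ln f_{Z_j},\qquad \mathbb E\ln f_{Z_j}\le\ln\|f\|_2-\tfrac12H(Z_j).$$

For $i\le t<j$, let $n_t=\exp H(Z_{t+1}\mid Z_t)\ge1$. The chain rule and $H(Z_t\mid Z_{t+1})\le\ln(t+1)$ give

$$H(Z_j\mid Z_i)=\sum_{t=i}^{j-1}\ln n_t-\ln (j-i)!,\qquad H(Z_{t+1})\ge H(Z_t)+\ln\frac{n_t}{t+1}.$$

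For $s\in\{i,\dots,j\}$, use the last inequality to bound $H(Z_i)$ above and $H(Z_j)$ below in terms of $H(Z_s)$. We obtain

$$\ln\frac{A}{\|f\|_2}\le\frac12H(Z_s)-\beta\sum_{t=i}^{s-1}\ln n_t+\Big(\frac12-\beta\Big)\sum_{t=s}^{j-1}\ln n_t+\Gamma,\tag{8}$$

where $\Gamma$ depends only on $i,j,s,\rho$.

If $f$ is the indicator of the $j$-subsets of an $r$-set, all these inequalities are equalities, with $n_t=r-t$ and $H(Z_s)=\ln\binom rs$. Let $J_r$ be the right side of (8) in that case. By (7), $a^ie^{J_r}\le\kappa^{r/2}$.

**Step 3: $n_t+t$ is nonincreasing.** We follow Chao and Yu (2024). For $t\le j-2$, let $X$ and $Y$ be the next two elements added to $Z_t$. They are distinct, and exchangeable given $Z_t$. Using an independent coin, let $Y'=X$ with probability $\lambda$ and $Y'=Y$ otherwise. Given $Z_t$, the variable $Y'$ has the law of $X$. With $h_2$ the binary entropy function, the Markov property gives

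$$\ln n_t=H(Y'\mid Z_t)\ge H(Y'\mid X,Z_t)=h_2(\lambda)+(1-\lambda)\ln n_{t+1}.$$

Choosing $\lambda=1/(1+n_{t+1})$ gives $n_t\ge n_{t+1}+1$.

**Step 4: the comparison cube.** Let $\bar r$ be the least even integer with $2^{\bar r-1}\ge W$. Then $j\le\bar r<\log_2W+3$. Let $s$ be the least $t\in\{i,\dots,j-1\}$ with $n_t+t\le\min\{2t,\bar r\}$, or let $s=j$ if there is none. Put $r=\min\{2s,\bar r\}$. By Step 3,

$$n_t\le r-t\quad(s\le t<j),\qquad n_t\ge\max\{1,r-t-2\}\quad(i\le t<s).$$

We have $r\ge j$. This is clear if $s=j$, and otherwise it follows from $1\le n_{j-1}\le r-j+1$. Also,

$$\prod_{t=i}^{s-1}\frac{r-t}{n_t}\le\prod_{u=1}^r\frac{u}{\max\{1,u-2\}}\le(r+1)^2 .$$

We claim that $hull(f)$ has at most $2^{\bar r-r}(r+1)\binom rs$ sets of size $s$. If $r=2s$, this number is at least $2^{\bar r}\ge W$. Otherwise $r=\bar r$ and $s>\bar r/2$. By the Kruskal–Katona theorem (see Bollobás, 1986), any $\binom{\bar r}{s}$ sets of size $s$ together have at least $\binom{\bar r}{t}$ subsets of each size $t\le s$. Their hull would have more than $2^{\bar r-1}\ge W$ members, which proves the claim.

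The claim bounds $e^{H(Z_s)}$. Since $0\le\beta\le1/2$, comparing (8) term by term with $J_r$ gives

$$\frac{a^iA}{\|f\|_2}\le a^ie^{J_r}\,2^{(\bar r-r)/2}(r+1)^{3/2}\le\bar\kappa^{\bar r/2}(\bar r+1)^{3/2}.$$

**Step 5: tensor powers.** Split a general $f$ according to the size $j$ of its nodes. Applying the triangle inequality and summing over $i$ and $j$, we get

$$\Omega_a(f)\le(\log_2W+4)^{7/2}\,\bar\kappa^{(\log_2W+3)/2}\,\|f\|_2 .$$

This bound does not involve $p$. Apply it to $f^{\otimes M}$, whose hull has at most $W^M$ members. Taking $M$-th roots and letting $M\to\infty$ gives $\Omega_a(f)\le\bar\kappa^{(\log_2W)/2}\|f\|_2$. ∎

### A.3 Proof of Proposition 4

By the binomial theorem and Hölder's inequality,

$$\sum_w(a+\tau)^{|w|}\|f_w\|=\sum_va^{|v|}\sum_{w\supseteq v}\tau^{|w\setminus v|}\|f_w\|\le(1+1/p)^{p\beta}\,\Omega_a(f)\le2\Omega_a(f).\tag{9}$$

In particular, $|F(\mathbf x)+b|\le2\Omega_a(f)$. Clipping $b$ at absolute value $1+2\Omega_a(f)$ cannot increase any hinge loss. Hence $(\hat f,\hat b)$ lies in $\mathcal P=\{(f,b):|b|\le1+2\Omega_a(f)\}$.

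Put $\lambda=1/(Cm)$, and let $\hat R$ be the empirical risk. For any competitor $F^*$ in the statement, optimality in (1) gives

$$\mathbb E R(\hat F)\le R(F^*)+\frac\lambda2B^2+\mathbb E\sup_{\mathcal P}\Big[R(F)-\hat R(F)-\frac\lambda2\Omega_a(f)^2\Big].$$

Let $\epsilon_i$ be independent uniform signs. We use the contraction inequality with an offset (Meir and Zhang, 2003): for $1$-Lipschitz $\ell_i$ and any function $\psi$,

$$\mathbb E\sup_F\Big[\sum_i\epsilon_i\ell_i(F(\mathbf x_i))-\psi(F)\Big]\le\mathbb E\sup_F\Big[\sum_i\epsilon_iF(\mathbf x_i)-\psi(F)\Big].$$

After symmetrization, it bounds the expected supremum over $\mathcal P$ by

$$\mathbb E\sup_{\mathcal P}\Big[\frac2m\sum_i\epsilon_iF(\mathbf x_i)-\frac\lambda2\Omega_a(f)^2\Big].$$

Define

$$\bar\epsilon=\frac1m\sum_i\epsilon_i,\qquad G_w=\frac1m\sum_i\epsilon_i\phi_w(\mathbf x_i),\qquad M=|\bar\epsilon|+\max_w(1+1/r)^{-|w|}\|G_w\|.$$

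By (9), the last bracket is at most $2|\bar\epsilon|+4M\Omega_a(f)-\frac\lambda2\Omega_a(f)^2\le2|\bar\epsilon|+8M^2/\lambda$.

The bounded differences inequality gives $\Pr(\sqrt m\|G_w\|>1+t)\le e^{-t^2/2}$. Since $\sum_wp^{-|w|}\le e$, with probability at least $1-e^{1-t^2/2}$ we have

$$\sqrt m\|G_w\|\le1+\sqrt{2|w|\ln p+t^2}\quad\text{for all }w.$$

Bernoulli's inequality gives $j(1+1/r)^{-2j}\le r$, so $\mathbb EM^2\le c'r\ln p/m$. The choice $\lambda=B^{-1}\sqrt{r\ln p/m}$ completes the proof. ∎

### A.4 Fitting a Sample with Irrelevant Features

Both lower bounds use two observations. First, $R(F)\ge1-\mathbb E[yF(\mathbf x)]$. Second, if coefficients $h$ achieve zero training loss, then $\Omega_d(\hat f)\le\Omega_d(h)$ for every $C$. The next lemma constructs such an $h$.

**Lemma 7** *Let $\mathcal F$ be a finite family of $\pm1$-valued functions with $\mathbb E[y\chi]=0$ and $\mathbb E[\chi\chi']=0$ for distinct $\chi,\chi'\in\mathcal F$. Let $0<\theta\le1$ and $m\theta^2\le\ln K$. Put*

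$$h_\chi=\frac{2}{\theta|\mathcal F|}\prod_{i=1}^m\big(1+\theta y_i\chi(\mathbf x_i)\big).$$

*Then $\sum_\chi h_\chi\chi$ has zero training loss with probability at least $1-4mK/(\theta^2|\mathcal F|)$. Moreover, every fixed subfamily $\mathcal F'$ of size $N\geq1$ satisfies*

$$\mathbb E\|h_{\mathcal F'}\|_\rho\le\frac{2N}{\theta|\mathcal F|}\min\{1,K/N\}^\beta .$$

**Proof** Uncorrelated uniform signs are pairwise independent. Hence the vectors $(y_i\chi(\mathbf x_i))_{i\le m}$ are uniform and pairwise independent. The product $L_\chi\ge0$ in the definition of $h_\chi$ satisfies

$$\mathbb EL_\chi=1,\qquad \mathbb E[L_\chi y_i\chi(\mathbf x_i)]=\theta,\qquad \mathbb EL_\chi^2=(1+\theta^2)^m\le K .$$

Each margin therefore has mean $2$ and variance at most $4K/(\theta^2|\mathcal F|)$. Chebyshev's inequality and a union bound give the first claim.

Hölder's inequality gives $\mathbb EL_\chi^\rho\le K^{\rho-1}$, so $\mathbb E\|L_{\mathcal F'}\|_\rho\le N(K/N)^\beta$. We also have $\mathbb E\|L_{\mathcal F'}\|_\rho\le\mathbb E\|L_{\mathcal F'}\|_1=N$. ∎

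### A.5 Proof of Theorem 5

Put

$$r=\lfloor\log_2W\rfloor,\qquad n=r-8,\qquad \sigma=\max\{(r/p)^\beta,1/r\},\qquad \kappa=\kappa_\rho(1-\sigma).$$

Since $p\ge2^r$ and $r$ is large, (6) gives $0\le\sigma-\tau\le(\ln r)/r$. By (4) and (5),

$$5^{-9}r^{-2}W^\gamma\le\kappa^n\le5^n\le p^{7/3}.\tag{10}$$

**Step 1: placing the target.** Define the effective weights

$$\tilde d_w=\sum_{u\subseteq w}\sigma^{|w\setminus u|}d_u>0 .$$

For $8\le j\le r$, let $\delta_j$ be the $\lceil\binom pj/W\rceil$-th smallest effective weight among the $j$-sets, and let $\delta=\min_j\delta_j$. At each of these levels, the fraction of sets with $\tilde d_v<\delta$ is less than $1/W$. A uniformly random $r$-set contains on average fewer than $2^r/W\le1$ such sets. Hence there is an $r$-set $S$ with

$$\tilde d_v\ge\delta\quad\text{for all }v\subseteq S\text{ with }|v|\ge8.\tag{11}$$

Split $S$ into $S_0$ and $S_1$ with $|S_0|=8$, and label the variables so that $S_1=\{1,\dots,n\}$.

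**Step 2: the distribution.** Let $(\xi,\eta)$ attain (2) for $a=1-\sigma$. Swapping the coordinates if necessary, we may assume $\eta\ge\xi$. As $\|(\xi,\eta)\|_q=1$, we have $\eta\ge2^{-\beta}\ge\sigma$.

Put $\alpha_0=\xi/\sqrt\kappa$ and $\alpha_1=(\eta+1-\sigma)/\sqrt\kappa$, so that $\alpha_0^2+\alpha_1^2=1$. Starting from $P_0=Q_0=1$, define

$$P_l=\alpha_0P_{l-1}+\alpha_1x_lQ_{l-1},\qquad Q_l=\alpha_0Q_{l-1}-\alpha_1x_lP_{l-1}.$$

By induction, $P_l^2+Q_l^2=2$ on $\{-1,1\}^p$. Also, for $w\subseteq\{1,\dots,l\}$, the coefficient of $\phi_w$ in either polynomial has absolute value $\alpha_0^{l-|w|}\alpha_1^{|w|}$.

Let $T=\phi_{S_0}P_n/\sqrt2=\sum_wt_w\phi_w$. Then $|T|\le1$, $\|t\|_2^2=1/2$ and $T\in\mathcal C_W$. Take $\mathbf x$ uniform and $\mathbb E[y\mid\mathbf x]=T(\mathbf x)$. This gives $\mathbb Ey=0$ and $R(T)=1-\mathbb ET^2=1/2$.

**Step 3: correlation with the target is expensive.** Let $u=u_0\cup u_1$ with $u_0\subseteq S_0$ and $u_1\subseteq S_1$. Tensor powers of $(\xi,\eta)$ have $\ell_q$-norm one, and $\sigma\le1$. Hölder's inequality therefore gives

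$$\|f_{D(u)}\|_\rho\ge\sigma^{|S_0\setminus u_0|}\sum_{u_1\subseteq w\subseteq S_1}\xi^{n-|w|}\eta^{|w\setminus u_1|}\,|f_{S_0\cup w}| .$$

Multiply by $d_u$ and sum over $u\subseteq S$. Expanding the powers of $\eta=(\eta-\sigma)+\sigma$ and using (11), we get

$$\begin{aligned}\Omega_d(f)&\ge\sum_{w\subseteq S_1}|f_{S_0\cup w}|\,\xi^{n-|w|}\sum_{v\subseteq w}(\eta-\sigma)^{|w\setminus v|}\,\tilde d_{S_0\cup v}\\&\ge\delta\sum_{w\subseteq S_1}|f_{S_0\cup w}|\,\xi^{n-|w|}(\eta+1-\sigma)^{|w|}.\end{aligned}$$

Consequently, every predictor satisfies

$$\mathbb E[yF]\le\sum_w|f_w||t_w|\le\frac{\Omega_d(f)}{\delta\kappa^{n/2}}.\tag{12}$$

**Step 4: a well-spread family of cheap nodes.** Choose $j$ with $\delta_j=\delta$. At least $\binom pj/W$ sets of size $j$ have $\tilde d_w\le\delta$. Discard those contained in $S$, of which there are at most $W\le\binom pj/(4W)$.

Next, whenever some $u$ lies in at least one but fewer than $\binom{p-|u|}{j-|u|}/(4W^2)$ of the remaining sets, discard all sets containing $u$. Each $u$ is used at most once, so this removes at most $2^j\binom pj/(4W^2)\le\binom pj/(4W)$ sets. The surviving family $\mathcal F$ has $|\mathcal F|\ge\binom p8/(2p)$.

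Let $N_u$ be the number of members of $\mathcal F$ containing $u$. If $N_u>0$ and $l=j-|u|$, then $N_u\ge(p/r)^l/(4p^2)$. Since $4r^4\le p$, it follows that $p/N_u\le(r/p)^{l-4}$. Hence

$$\min\{1,p/N_u\}^\beta\le\sigma^{\max\{l-4,0\}}\le r^4\sigma^l.\tag{13}$$

**Step 5: fitting the sample is cheap.** Let $\theta=400r^4\kappa^{-n/2}$, which is at most $1$ by (10) and $\gamma\geq1$. For a small enough $c_1$, the hypothesis on $m$ and (10) give $m\theta^2\le\ln p$. No member of $\mathcal F$ lies in $S$, so Lemma 7 applies to $\{\phi_w:w\in\mathcal F\}$ with $K=p$.

As $\theta^{-2}\le p^{7/3}$, the training loss of $h$ is nonzero with probability $O(p^{-4/3}\ln p)\le1/20$. By (13),

$$\mathbb E\,\Omega_d(h)\le\frac2{\theta|\mathcal F|}\sum_{w\in\mathcal F}\sum_{u\subseteq w}d_u\,r^4\sigma^{|w\setminus u|}\le\frac{2r^4\delta}\theta=\frac{\delta\kappa^{n/2}}{200}.$$

By Markov's inequality, with probability at least $0.9$ we have both zero training loss and $\Omega_d(h)\le\delta\kappa^{n/2}/10$. On this event, every solution of (1) has $\Omega_d(\hat f)\le\delta\kappa^{n/2}/10$. Then (12) gives $R(\hat F)\ge0.9$. ∎

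### A.6 Proof of Theorem 6

**Part (i).** Write a function of $r$ attributes as $\sum_z\pm\phi_z$, where $z$ ranges over the $2^r$ assignments to those attributes. This representation has

$$\Omega_a(f)=\sum_{i=0}^r\binom ri2^ia^i\,2^{(r-i)/\rho}=\Lambda(a)^r .$$

Now apply Proposition 4.

**Part (ii).** Let $\mathbf x$ be uniform on $\{0,1\}^n$. Put $\chi_l=2x_l-1$ and $y=\prod_{l\in S}\chi_l$, where $|S|=r$. The optimal risk is zero. It suffices to show that, for the stated sample sizes, $\mathbb E[y\hat F]\le1/10$ with probability at least $0.9$ over the sample. Put

$$\omega=(1-a)_+^q,\qquad\zeta=(\tfrac12-a)_+,\qquad\mu=(1+2\zeta^q)^{\beta n}.$$

Note that $2\zeta^q\le2^{1-q}\omega\le\omega/2$.

The correlation $\mathbb E[y\phi_w]$ vanishes unless $w=z\cup u$, where $z$ is a full assignment to $S$ and $u$ is a partial assignment outside $S$. In that case its absolute value is $2^{-r-|u|}$. For partial assignments $z'$ on $S$ and $u'$ outside $S$, Hölder's inequality gives

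$$\|f_{D(z'\cup u')}\|_\rho\ge\mu^{-1}2^{-\beta(r-|z'|)}\sum_{z\supseteq z',\ u\supseteq u'}\zeta^{|u\setminus u'|}\,|f_{z\cup u}| .$$

Multiply by $a^{|z'|+|u'|}$ and sum. Since $a+2^{-\beta}=\Lambda(a)/2$ and $a+\zeta\ge1/2$, we obtain

$$\mathbb E[yF]\le\mu\,\Lambda(a)^{-r}\,\Omega_a(f).\tag{14}$$

*Case 1: $\beta\omega n<20\ln p$.* We first check that $\mu\le2$. If $a\ge1/2$, then $\mu=1$. Otherwise $4^{-q}\le\beta\omega<40(\ln p)/p$, so $\ln\mu\le2^{1-q}\beta\omega n=O(p^{-1/2}\ln^{3/2}p)$.

Next we show that $a\ge\bar a-O((\ln r)/r)$. If $q\ge\ln^2p$, this follows from $1-\tau\le1/\ln p$. If $q<\ln^2p$, then $1-a\le(40\ln^3p/p)^\beta$, and it follows from (6). As $\sqrt2\le\Lambda(\bar a)\le6$, we conclude that $\Lambda(a)^{r-1}\ge r^{-c'}\Lambda(\bar a)^r$.

Apply Lemma 7 to $\{\chi_l:l\notin S\}$ with

$$K=\sqrt p,\qquad \theta=800\,r^{c'}\Lambda(\bar a)^{-r}\le1,\qquad m\le\frac{\ln p}{2\theta^2}.$$

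The training loss is nonzero with probability $O(6^{4r}p^{-1/2}\ln p)\le1/20$, because $6^{4r}\le p^{2/5}$. Each $\chi_l=\phi_{\{x_l=1\}}-\phi_{\{x_l=0\}}$ has regularizer $\Lambda(a)$. The fitted ensemble thus has expected regularizer at most $2\Lambda(a)/\theta$. With probability at least $0.9$, we get $\Omega_a(\hat f)\le40\Lambda(a)/\theta$, and (14) gives $\mathbb E[y\hat F]\le1/10$.

*Case 2: $\beta\omega n\ge20\ln p$.* Here $a<1$. Let $s=(1-a)^{q-1}$, so that $s^\rho=\omega=(1-a)s$ and $as\le1/4$. For each example define the ensemble

$$F_i=(1+s)^{-n}\sum_{w:\ \phi_w(\mathbf x_i)=1}s^{|w|}\phi_w .$$

Then $F_i(\mathbf x)=(1+s)^{-{\rm dist}(\mathbf x,\mathbf x_i)}$, where dist is the Hamming distance. Put $\lambda=(1+\omega)^{-\beta}\in[2^{-1/2},1]$. By multiplicativity, the regularizer of $F_i$ equals

$$\Big(\frac{\lambda(1+\omega)+as}{1+\omega+as}\Big)^n\le\Big(\frac{4\lambda+1}5\Big)^n\le\lambda^{3n/4}.$$

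The last inequality holds at both endpoints of the range of $\lambda$, and hence throughout by concavity of $\lambda^{3/4}$. In the same way, $1+\omega/2\le(1+\omega)^{3/5}$ on $[0,1]$, so $\mu\le\lambda^{-3n/5}$. Moreover,

$$(1+s)^{-n/4}\le\lambda^{3n/20}\le e^{-\beta\omega n/10}\le p^{-2}.$$

Let $m\le p$. By Hoeffding's inequality, with probability at least $1-p^2e^{-n/8}\ge0.9$ all pairwise distances in the sample are at least $n/4$. On this event, $2\sum_iy_iF_i$ has every margin at least $2-2/p\ge1$. By (14),

$$\mathbb E[y\hat F]\le2m\mu\lambda^{3n/4}\le2/p\le1/10 .$$

Since $p\ge6^{2r}\ln p\ge\Lambda(\bar a)^{2r}\ln p$, the claimed bound holds in this case too. ∎
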